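# PARABOLIC BOUNDARY-CONTROL PROBLEMS WITH CONVEX COST: EXTREMALS THAT ARE NOT OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the system $y'=Ay+Bu$ in a Hilbert space, with square integrable controls, where $A$ generates an analytic semigroup and $\|e^{sA}B\|\le Ms^{-\gamma}$ for some $\gamma<1$. The running cost is autonomous and convex, and its state part is bounded on bounded sets. We show that Pontryagin's maximum principle is sufficient for all such costs if and only if $B$ is admissible. If $B$ is injective and not admissible, there is a smooth, uniformly convex cost whose extremal controls of finite primal and dual energy are dense in $L^2$, although the optimal control is unique. If $\gamma>1/2$, sufficiency holds for state costs that grow with order at most $2/(2\gamma-1)$. Under a matching lower bound on the resolvent, it fails for every larger order. For the heat equation in $L^2(\Omega)$ with Dirichlet boundary control, the critical order is $4$.

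AMS Subject Classifications: 49K27, 49K20, 93C25.

## 1. Introduction

This paper concerns the sufficiency of the maximum principle for linear convex problems of the kind that describe boundary or point control of parabolic equations. The state equation is

$$y'(s)=Ay(s)+Bu(s),\quad s\in[0,T],\qquad y(0)=x. \tag{1}$$

Here $A$ generates an analytic semigroup on the state space $H$, and $B$ is an unbounded operator acting on the control space $U$. The cost, to be minimized over $L^2(0,T;U)$, is

$$J(u)=\int_0^T[g(y(s))+h(u(s))]\,ds, \tag{2}$$

where $g$ is convex and bounded on bounded sets, and $h$ is convex and coercive. A pair $(u,y)$ is called *extremal* if, for some integrable $q$,

$$-p'=A^*p+q,\qquad p(T)=0,\qquad q\in\partial g(y),\qquad -B^*p\in\partial h(u). \tag{3}$$

Faggian [5, Theorem 6.9] proved that optimal pairs and extremal pairs coincide when $(-A)^{-\gamma}B$ is bounded for some $\gamma<1/2$. Her theorem needs no growth condition on $g$, and it allows a terminal cost. It applies to Neumann control of the heat equation, but not to Dirichlet control. System (3) makes sense for every $\gamma<1$, and several of her auxiliary results extend to that range [5, Remarks 4.5, 4.7, 5.2, 5.4]. Since the problem is convex, one would expect at least the sufficiency of (3) to extend as well.

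We show that it does not, and we determine exactly where it stops. Assume that $\|e^{sA}B\|\le Ms^{-\gamma}$ with $\gamma<1$. Recall that $B$ is *admissible* if all controls in $L^2$ give continuous trajectories. The main results are Theorems 6.2 and 6.3.

- Extremals are optimal for all data if and only if $B$ is admissible. In particular, the condition $\gamma<1/2$ of [5] cannot be relaxed even to $\gamma\le1/2$.
- Let $B$ be injective and not admissible, and take $x=0$ and $h(u)=\frac12|u|^2$. There is a $C^\infty$, uniformly convex $g$, equal to $\frac12|y|^2$ on any prescribed ball, whose extremal controls are *dense in $L^2(0,T;U)$*. These extremals have finite cost and finite dual cost. The only optimal control is $u=0$.
- Let $\gamma>1/2$ and $r_\gamma=2/(2\gamma-1)$. If $g(y)\le C(1+|y|^{r_\gamma})$, extremals are optimal. If the exponent $\gamma$ is attained, in the sense of $(H4)$ below, this is false for every larger power. For Dirichlet control, $r_\gamma=4$.

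The positive statements follow from the usual argument, as in [5]. The new part is the construction of the extremals.

When $x=0$, the usual argument rests on the identity $\int\langle q,y\rangle=\int\langle B^*p,u\rangle$. For our extremals both integrals converge absolutely, and they have opposite signs. The mechanism is the following. If $B$ is not admissible, small controls produce tall and narrow pulses in the state. We stack infinitely many pulses, each on top of the previous one, and we choose a cost that charges any pulse whose predecessor is missing. Removing finitely many pulses is then expensive, while removing all of them is free. System (3) tests only bounded variations of the control, so it cannot detect the second possibility.

For the maximum principle in convex boundary control we refer also to Barbu and Precupanu [1, Chapter 4], and to Faggian [6], where the costs extend smoothly to a larger state space on which $B$ is bounded. For quadratic costs and nonadmissible $B$, see Lasiecka and Triggiani [11] and Kunisch and Vexler [10]. In that setting Flandoli [8] showed that a terminal cost can destroy the *existence* of optimal controls. We use no terminal cost, and in our examples the optimal control exists and is itself extremal. We know of no earlier example of a nonoptimal extremal for a problem of the form (1)–(2).

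In the calculus of variations, the closest phenomena are the pathological solutions of Serrin [13] and the very weak solutions of the $p$-Laplace equation found by Colombo and Tione [3]. Unlike ours, those solutions have infinite energy. Solutions of finite primal and dual energy, for convex integrands without upper growth conditions, are studied by Carozza, Kristensen, and Passarelli di Napoli [2] and by Koch and Kristensen [9]. We borrow an equi-integrability argument from these two papers. The idea of passing an error from one scale to the next until it disappears at infinity is familiar from the staircase laminates of Faraco [7], which are used in [3].

Section 2 fixes the notation, and Section 3 contains the assumptions and the examples. In Section 4 we show that there is an extremal near each approximate extremal. In Section 5 we construct approximate extremals. The main theorems are stated and proved in Section 6.

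## 2. Notation and preliminary results

The spaces $H$ and $U$ are real separable Hilbert spaces. We use the following notation.

- $\Sigma_R$ is the closed ball of $H$ with center $0$ and radius $R$.
- $\chi_E$ is the characteristic function of $E\subset\mathbb R$, and $|E|$ is the measure of $E$.
- $L^p(X):=L^p(0,T;X)$, with norm $\|\cdot\|_p$. Integrals without limits are over $(0,T)$.
- Functions of time are extended by zero to negative times.
- $g'$, $\partial g$, and $g^*$ are the gradient, the subdifferential, and the conjugate of a convex function $g$.

If $g\ge0$ is convex and $q\in\partial g(y)$, then $g(y)+g^*(q)=\langle q,y\rangle$. Moreover, the subgradient inequality gives, for every $R>0$,

$$R|q|\le\sup_{|z|\le R}g(y+z),\qquad R|q|\le\sup_{\Sigma_R}g+\langle q,y\rangle. \tag{4}$$

We shall use the Hardy–Littlewood–Sobolev inequality in the following form. If $1/2<\gamma<1$, convolution with $|s|^{-\gamma}$ is bounded from $L^2(\mathbb R)$ to $L^{r_\gamma}(\mathbb R)$, where

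$$r_\gamma:=\frac{2}{2\gamma-1}.$$

**Definition 2.1.** Let $g:H\to[0,\infty)$ be convex and continuous, let $\bar y\in L^2(H)$ satisfy $\int g(\bar y)<\infty$, and let $\eta\ge0$. A function $\bar q\in L^1(H)$ is an *$\eta$-subgradient of $g$ along $\bar y$* if

$$\int g(\bar y+z)\ge\int g(\bar y)+\int\langle\bar q,z\rangle-\eta\qquad\text{for all }z\in L^\infty(H).$$

Such inequalities can be added, and the errors $\eta$ add up. By monotone convergence the same holds for countable sums, provided the subgradients are summable in $L^1(H)$ and the sum of the costs along $\bar y$ is finite.

## 3. Setting of the problem and examples

We make the following assumptions.

**(H0)** $A$ generates an analytic semigroup on $H$, and $B\in L(U,D(A^*)')$. Thus $B^*\in L(D(A^*),U)$.

**(H1)** There are $\gamma\in(0,1)$ and $M>0$ such that $K(s):=e^{sA}B$ satisfies $\|K(s)\|_{L(U,H)}\le Ms^{-\gamma}$ for $0<s\le T$.

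**(H2)** $g:H\to[0,\infty)$ is convex, continuous, and bounded on bounded sets.

**(H3)** $h:U\to[0,\infty]$ is convex, proper, and lower semicontinuous, and $h(u)\ge a|u|^2+b$ for some $a>0$ and $b\in\mathbb R$.

Assumption $(H1)$ holds whenever $(-A)^{-\gamma}B$ is bounded. For the sharpness of the growth exponent, and only there, we also assume that $\gamma$ is attained:

**(H4)** $\gamma>1/2$ and $\displaystyle\liminf_{\lambda\to+\infty}\lambda^{1-\gamma}\|B^*(\lambda-A^*)^{-1}\|>0$.

Set

$$(Lu)(s):=\int_0^sK(s-\sigma)u(\sigma)\,d\sigma,\qquad (L^*q)(\sigma):=\int_\sigma^TK(s-\sigma)^*q(s)\,ds.$$

The solution of (1) is $y(s)=e^{sA}x+(Lu)(s)$.

**Remark 3.1.** We record some consequences of the assumptions.

- $L$ and $L^*$ are bounded on $L^p$ for $1\le p\le\infty$. The operator $L$ commutes with translations to the right, and it maps bounded controls to continuous functions. If $\gamma>1/2$, it is bounded from $L^2(U)$ to $L^{r_\gamma}(H)$.
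- By Fubini's theorem,
$$\int\langle q,Lv\rangle=\int\langle L^*q,v\rangle \tag{5}$$
whenever $(q,v)$ lies in $L^1\times L^\infty$, in $L^2\times L^2$, or, if $\gamma>1/2$, in $L^{r_\gamma'}\times L^2$. Here $r_\gamma'$ is the conjugate exponent of $r_\gamma$.
- If $\gamma<\gamma'<1$ and $\omega$ is large, then $(\omega-A)^{-\gamma'}B$ is bounded, so $B^*$ extends to $D((\omega-A^*)^{\gamma'})$. For $q\in L^1(H)$, the costate $p(s)=\int_s^Te^{(\sigma-s)A^*}q(\sigma)\,d\sigma$ is continuous in $H$. It lies in that domain for almost every $s$, and $B^*p=L^*q$.
- Using $z=c_1\lambda(\lambda-A^*)^{-1}e$ with $|e|=1$, one sees that the lower bound in $(H4)$ is equivalent to the following statement. There is $c>0$ such that, for all large $\lambda$, some $z\in D(A^*)$ satisfies
$$|z|\le1,\qquad|A^*z|\le\lambda,\qquad|B^*z|\ge c\lambda^\gamma. \tag{6}$$

The operator $B$ is *admissible* if $|(Lu)(T)|\le C\|u\|_2$ for all bounded $u$; see [14]. By translation, $L$ is then bounded from $L^2(U)$ to $C([0,T];H)$. This is always the case when $\gamma<1/2$.

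**Definition 3.2.** A control $u\in L^2(U)$, with trajectory $y$, is *extremal* if there is $q\in L^1(H)$ such that

$$q(s)\in\partial g(y(s)),\qquad-(L^*q)(s)\in\partial h(u(s))\qquad\text{for a.e. }s.$$

It has *finite energy* if moreover $J(u)<\infty$ and $g^*(q)$ is integrable.

This is [5, Definition 6.8] without terminal cost. The inclusion $p(s)\in D(B^*)$ is understood almost everywhere, like the maximum condition itself.

All our counterexamples have the same form. Let $\mathcal G_R$ be the class of functions $g(y)=\frac12|y|^2+G(y)$, where $G\in C^\infty(H)$ is convex, nonnegative, bounded on bounded sets, and zero on $\Sigma_R$. For $g\in\mathcal G_R$ we consider the problem

$$\text{minimize}\quad J(u)=\int\Big[g(Lu)+\tfrac12|u|^2\Big]\quad\text{over }L^2(U). \tag{$P_g$}$$

Its only optimal control is $u=0$. A control is extremal if and only if

$$g'(Lu)\in L^1(H)\qquad\text{and}\qquad u+L^*g'(Lu)=0. \tag{7}$$

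In particular, extremal controls take their values in $U_0:=(\ker B)^\perp$.

Finally, let $\xi\in D(A^*)$. Put $\kappa_\xi(t):=B^*e^{tA^*}\xi$ for $t\ge0$, and $\Lambda_s\xi:=\kappa_\xi(s-\cdot)$. Since $\kappa_\xi$ is continuous on $[0,T]$, the map $s\mapsto\Lambda_s\xi$ is continuous from $[0,T]$ to $L^2(U)$. For $u\in L^2(U)$ and $\rho\in L^1(0,T)$ we have

$$\langle\xi,(Lu)(s)\rangle=\langle\Lambda_s\xi,u\rangle_{L^2},\qquad L^*(\rho\xi)=\int\rho(s)\Lambda_s\xi\,ds. \tag{8}$$

We always identify $\langle\xi,Lu\rangle$ with the continuous representative given by (8).

**Lemma 3.3.** *The functions $\Lambda_s\xi$, with $0<s<T$ and $\xi\in D(A^*)$, span a dense subspace of $L^2(U_0)$.*

**Proof.** If $u\in L^2(U_0)$ is orthogonal to all of them, then $Lu=0$ by (8). The weak form of the state equation,

$$\langle\xi,(Lu)(s)\rangle=\int_0^s\big[\langle A^*\xi,Lu\rangle+\langle B^*\xi,u\rangle\big]\,d\sigma,$$

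gives $\langle B^*\xi,u\rangle=0$ almost everywhere, for each $\xi\in D(A^*)$. By separability $Bu=0$ almost everywhere, and so $u=0$. □

**The heat equation with Dirichlet control.** Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, and consider

$$y_s=\Delta y\ \text{ in }(0,T)\times\Omega,\qquad y=u\ \text{ on }(0,T)\times\partial\Omega.$$

Here $H=L^2(\Omega)$, $U=L^2(\partial\Omega)$, $A$ is the Dirichlet Laplacian, and $B^*z=-\partial_{\mathbf n}z$; see [11]. The operator $B$ is injective. The trace inequality

$$\|\partial_{\mathbf n}z\|^2_{L^2(\partial\Omega)}\le C\|z\|_{H^1}\|z\|_{H^2},$$

applied to $e^{sA}z$, gives $(H1)$ with $\gamma=3/4$.

To check $(H4)$, choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=0$ and $\psi'(0)=1$. For large $\lambda$, the function $z=\lambda^{1/4}\psi(\sqrt\lambda\operatorname{dist}(\cdot,\partial\Omega))$ belongs to $D(A)$ and satisfies $|z|\le C$, $|Az|\le C\lambda$, and $|B^*z|=c\lambda^{3/4}$. Thus a fixed multiple of $z$ satisfies (6), and $r_\gamma=4$.

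**Other examples.** For point control at $X_0\in\Omega\subset\mathbb R^3$ we have $U=\mathbb R$ and $B^*z=z(X_0)$. Agmon's inequality $\|z\|_{L^\infty}^2\le C\|z\|_{H^1}\|z\|_{H^2}$ gives $(H1)$ with $\gamma=3/4$. The functions $\lambda^{3/4}\psi(\sqrt\lambda(\cdot-X_0))$, with $\psi\in C_c^\infty(\mathbb R^3)$ and $\psi(0)=1$, give $(H4)$. Every exponent $\gamma\in(1/2,1)$ occurs for $H=U=\ell^2$, $A=\operatorname{diag}(-n)$, and $B=(-A)^\gamma$.

## 4. Existence of extremals

The following theorem reduces (7) to an approximate version of it. It is in the spirit of Ekeland's principle [4]. The hypothesis on $g(2\bar y)$, and its use in Claim 1, follow [2, 9].

**Theorem 4.1.** *Assume $(H0)$ and $(H1)$. Let $g\in\mathcal G_R$, $\bar u\in L^2(U)$, $\bar y=L\bar u$, and $\eta>0$. Suppose that $g(2\bar y)$ is integrable, and that $g$ has an $\eta$-subgradient $\bar q$ along $\bar y$ with*

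$$\|\bar u+L^*\bar q\|_2\le\eta.$$

*Then $(P_g)$ has an extremal control $u$ of finite energy such that $\|u-\bar u\|_2\le2\eta+\sqrt{2\eta}$.*

**Proof.** We have $g(\bar y+z)\le\frac12g(2\bar y)+\frac12g(2z)$. Together with (4), this shows that $g(\bar y+z)$ and $|g'(\bar y+z)|$ have an integrable majorant when $z$ ranges over a ball. Hence $\Phi(v):=J(\bar u+v)$ is finite and differentiable on every finite-dimensional subspace of $L^\infty(U)$.

Take an increasing sequence $V_n$ of such subspaces. We require that their union contain all functions $\chi_{[0,t]}e$, where $t\in(0,T)$ is rational and $e$ belongs to a fixed orthonormal basis of $U$. Let $v_n$ minimize $\Phi$ on $V_n$, and set $y_n=\bar y+Lv_n$ and $q_n=g'(y_n)$. Then

$$\int\langle q_n,Lw\rangle+\int\langle\bar u+v_n,w\rangle=0\qquad\text{for all }w\in V_n. \tag{9}$$

By uniform convexity, $\frac12\|v_l-v_n\|_2^2\le\Phi(v_l)-\Phi(v_n)$ for $l\le n$. The sequence $\Phi(v_n)$ is nonincreasing and nonnegative, so $\bar u+v_n$ converges in $L^2(U)$ to some $u$. Put $y=Lu$ and $q=g'(y)$. Along a subsequence, $y_n\to y$ and $q_n\to q$ almost everywhere.

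**Claim 1.** *$q_n\to q$ in $L^1(H)$, and $\langle q,y\rangle$ is integrable.*

Taking $w=v_n$ in (9) gives $\int\langle q_n,Lv_n\rangle\le\frac14\|\bar u\|_2^2$. Since $2\bar y-y_n=y_n-2Lv_n$, convexity gives

$$0\le\langle q_n,y_n\rangle\le g(2\bar y)+2\langle q_n,Lv_n\rangle.$$

Thus $\int\langle q_n,y_n\rangle\le C_0$, with $C_0$ independent of $n$. By (4), for every measurable set $E$ and every $R'>0$,

$$\int_E|q_n|\le\frac{|E|}{R'}\sup_{\Sigma_{R'}}g+\frac{C_0}{R'}.$$

So the sequence $q_n$ is equi-integrable. The claim follows from Vitali's theorem and Fatou's lemma.

We can now pass to the limit in (9). By (5), $\int\langle u+L^*q,w\rangle=0$ for all $w\in\bigcup_nV_n$, and therefore $u+L^*q=0$. The functions $g(y)$ and $g^*(q)$ are nonnegative, and their sum is $\langle q,y\rangle$. Hence $u$ is an extremal of finite energy.

**Claim 2.** *$\|v_n\|_2\le2\eta+\sqrt{2\eta}$.*

Since $v_n$ and $Lv_n$ are bounded, Definition 2.1 and (5) give

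$$0\ge\Phi(v_n)-\Phi(0)\ge\int\langle\bar u+L^*\bar q,v_n\rangle-\eta+\tfrac12\|v_n\|_2^2\ge\tfrac12\|v_n\|_2^2-\eta\|v_n\|_2-\eta.$$

This proves the claim, and the theorem follows on letting $n\to\infty$. □

## 5. The approximate extremals

In this section we assume $(H0)$ and $(H1)$, and we suppose that $B$ is injective. We write $\varepsilon_n:=2^{-n}$.

**Definition 5.1.** A *pulse sequence* consists, for each integer $n\ge n_*$, of a control $v_n\in L^\infty(U)$, a vector $\xi_n\in D(A^*)$, a number $\delta_n\in(0,T)$, and a closed interval $P_n\subset[0,\delta_n]$ of length $\delta_{n+1}$. We require that $\delta_n\downarrow0$ and that, with $F_n:=\langle\xi_n,Lv_n\rangle$, the following hold:

(P1) $\|v_n\|_2\le\varepsilon_n$ and $|\xi_n|\le\varepsilon_n^2$;

(P2) $-\varepsilon_n\le F_n\le\chi_{[0,\delta_n]}+\varepsilon_n$ on $[0,T]$, and $F_n\ge1-\varepsilon_n$ on $P_n$;

(P3) $\sum_{l\ne n}\|\langle\xi_n,Lv_l\rangle\|_\infty\le\varepsilon_n$;

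(P4) $\|\Lambda_s\xi_n-\Lambda_{s'}\xi_n\|_2\le\varepsilon_n$ whenever $|s-s'|\le\delta_{n+1}$.

**Lemma 5.2.** *If $B$ is not admissible, a pulse sequence exists.*

**Proof.** We first construct pulses that may change sign. We then average them to make them almost nonnegative.

**Claim 1.** *For every $d\in(0,\min\{1,T\})$ there are $v\in L^\infty(U)$ and $\xi\in D(A^*)$, with $\|v\|_2\le d$ and $|\xi|\le d$, such that $F=\langle\xi,Lv\rangle$ satisfies*

$$\max F=\max|F|=1,\qquad|F|\le d\ \text{ on }[d,T].$$

By $(H1)$, the restriction of a control $u$ to $[0,T-d/2]$ contributes at most $C_d\|u\|_2$ to $|(Lu)(T)|$. Since $B$ is not admissible, a translation gives bounded controls $v$, supported in $[0,d/2]$, with $\|v\|_2\le d$ and with $\|Lv\|_\infty$ arbitrarily large. On $[d,T]$ they all satisfy $|Lv|\le C_d$.

Choose a unit vector $z\in D(A^*)$ such that $\mu:=\max|\langle z,Lv\rangle|\ge\frac12\|Lv\|_\infty$. If $\|Lv\|_\infty$ is large enough, one of the vectors $\xi=\pm z/\mu$ has the required properties.

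**Claim 2.** *For every $\varepsilon\in(0,1)$ and $\delta\in(0,T)$ there are $v\in L^\infty(U)$ and $\xi\in D(A^*)$, with $\|v\|_2\le\delta$ and $|\xi|\le\delta$, such that $F=\langle\xi,Lv\rangle$ satisfies $-\varepsilon\le F\le\chi_{[0,\delta]}+\varepsilon$, and $F\ge1-\varepsilon$ on a nondegenerate subinterval of $[0,\delta]$.*

Fix an integer $k\ge3/\varepsilon$. We choose nested closed intervals $W_1\supset\dots\supset W_{k+1}$, of lengths $d_i\le\min\{\delta,1\}/k$, starting with $W_1=[0,d_1]$.

Given $W_i$, take a pair from Claim 1 with $d=d_i$, and translate its control by $\min W_i$. Call the result $(v^i,\xi^i)$, and put $F^i=\langle\xi^i,Lv^i\rangle$. Then $|F^i|\le1$ everywhere, $|F^i|\le1/k$ outside $W_i$, and $F^i=1$ at some point of $W_i$. Choose $W_{i+1}\subset W_i$ on which $F^i\ge1-1/k$, and so short that

$$d_{i+1}\Big(\sup_s\|\Lambda_s\xi^l\|_2+\|Lv^l\|_\infty\Big)\le k^{-2}\qquad\text{for all }l\le i.$$

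By (8), this ensures that $|\langle\xi^i,Lv^l\rangle|\le k^{-2}$ whenever $i\ne l$.

Set $v=\sum_{i=1}^kv^i$ and $\xi=\frac1k\sum_{i=1}^k\xi^i$. Then $F$ differs by at most $1/k$ from $\bar F:=\frac1k\sum_{i=1}^kF^i$. We have $\bar F\le1$ everywhere, $|\bar F|\le1/k$ outside $W_1$, and $\bar F\ge1-1/k$ on $W_{k+1}$. On $W_l\setminus W_{l+1}$ we have

$$F^i\ge0\ \ (i<l),\qquad F^l\ge-1,\qquad F^i\ge-1/k\ \ (i>l),$$

so that $\bar F\ge-2/k$ there. This proves Claim 2.

Now apply Claim 2 successively, with $\varepsilon=\varepsilon_n$ and $\delta=\delta_n\le\varepsilon_n^2$ for $n\ge1$. After the $n$th step, take $\delta_{n+1}$ so small that the interval given by Claim 2 contains an interval $P_n$ of that length, that (P4) holds, and that

$$\delta_{n+1}\Big(\sup_s\|\Lambda_s\xi_l\|_2+\|Lv_l\|_\infty\Big)\le\varepsilon_l\varepsilon_{n+1}\qquad\text{for all }l\le n.$$

Then $|\langle\xi_n,Lv_l\rangle|\le\varepsilon_n\varepsilon_l$ for all $l\ne n$, which gives (P3). □

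Under $(H4)$ the pulses can be chosen explicitly.

**Lemma 5.3.** *If $(H4)$ holds, there is a pulse sequence with*

$$\delta_n=e^{-n^3},\qquad|\xi_n|\le e^{Cn}\delta_n^{1/r_\gamma}. \tag{10}$$

**Proof.** Let $z$ satisfy (6), with $\lambda\ge1/T$. For $t>0$ we have $\kappa_z'(t)=K(t)^*A^*z=K(t/2)^*A^*e^{tA^*/2}z$. Hence

$$|\kappa_z'(t)|\le C\min\{\lambda t^{-\gamma},t^{-1-\gamma}\}.$$

It follows that both the supremum and the total variation of $\kappa_z$ on $(-\infty,T]$ are at most $C\lambda^\gamma$. Since $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$, we obtain

$$\|\kappa_z\|_\infty\le C\lambda^\gamma,\qquad\|\Lambda_sz-\Lambda_{s'}z\|_2\le C\lambda^\gamma|s-s'|^{1/2}. \tag{11}$$

Put

$$\delta_n=e^{-n^3},\qquad a_n=4^{-n}\delta_n^{1/2},\qquad\lambda_n=4^{-n/(1-\gamma)}\delta_n^{-1},$$

and let $z_n$ satisfy (6) with $\lambda=\lambda_n$. Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$, and put $\varphi_n(s)=\varphi(s/\delta_n)$. Define

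$$w_n=\frac{B^*z_n}{|B^*z_n|},\qquad v_n=a_n\varphi_n'\,w_n,\qquad\xi_n=\frac{z_n}{a_n|B^*z_n|}.$$

Let $P_n$ be an interval of length $\delta_{n+1}$ in $[\delta_n/3,2\delta_n/3]$. We check (P1)–(P4) for large $n$.

We have $\|v_n\|_2\le C4^{-n}$ and $|\xi_n|\le Ca_n^{-1}\lambda_n^{-\gamma}$. Since $\gamma-\frac12=1/r_\gamma$, this gives (10) and (P1).

Integration by parts gives

$$F_n(s)=\varphi_n(s)+a_n\int_0^s\langle\kappa_{\xi_n}'(s-\sigma),w_n\rangle\varphi_n(\sigma)\,d\sigma.$$

The last term is at most $C(\lambda_n\delta_n)^{1-\gamma}=C4^{-n}$ in absolute value. This proves (P2).

By (11), $\|\kappa_{\xi_n}\|_\infty\le C/a_n$. Also $\|v_l\|_1\le Ca_l$ and $\|Lv_l\|_\infty\le C\delta_l^{-1/r_\gamma}$. We use the first two bounds for $l>n$, and the third bound with (10) for $l<n$. The sum in (P3) is then at most

$$C\frac{a_{n+1}}{a_n}+Cne^{Cn}\Big(\frac{\delta_n}{\delta_{n-1}}\Big)^{1/r_\gamma}.$$

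By (11) again, the left side of (P4) is at most $C4^n(\delta_{n+1}/\delta_n)^{1/2}$. Both quantities are $O(e^{-cn^2})$ for some $c>0$. □

From now on we fix a pulse sequence. We say that a control $u$ has *base* $u^0\in L^\infty(U)$ and *pulse set* $N$ if

$$u=u^0+\sum_{n\in N}v_n(\cdot-t_n)$$

for some times $t_n\in[0,T]$. The series converges in $L^2(U)$. If $\varepsilon_n\|Lu^0\|_\infty\le1$, then (P1), (P3), and (8) give, on $[0,T]$,

$$\begin{cases}|\langle\xi_n,Lu\rangle-F_n(\cdot-t_n)|\le2\varepsilon_n&\text{if }n\in N,\\ |\langle\xi_n,Lu\rangle|\le2\varepsilon_n&\text{if }n\notin N.\end{cases} \tag{12}$$

Next we describe the terms from which the cost is assembled. Fix a convex function $\Psi\in C^\infty(\mathbb R)$ with $\Psi(t)=0$ for $t\le0$ and $\Psi(t)=t-1$ for $t\ge2$. Then $t-1\le\Psi(t)\le t^+$. A *barrier* is a function

$$b(y)=\frac{m\theta}{|Q|}\,\Psi\Big(\frac{\langle\zeta,y\rangle-c}{\theta}\Big), \tag{13}$$

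where $\zeta\in D(A^*)$, the numbers $m,\theta,c$ are positive, and $Q\subset[0,T]$ is an interval. A barrier is convex, nonnegative, and smooth, and both it and its gradient are Lipschitz. It vanishes on the half-space $\langle\zeta,y\rangle\le c$. If it vanishes at $2y$, it also vanishes at $y$.

**Lemma 5.4.** *Suppose that $\langle\zeta,\bar y\rangle\le c$ on $[0,T]$ and $\langle\zeta,\bar y\rangle\ge c-d$ on $Q$. Then $b(\bar y)=0$, and $m\zeta\chi_Q/|Q|$ is an $m(d+\theta)$-subgradient of $b$ along $\bar y$.*

**Proof.** On $Q$ we have $b(\bar y+z)\ge\frac m{|Q|}(\langle\zeta,z\rangle-d-\theta)$. Elsewhere $b(\bar y+z)\ge0$. □

The next proposition is the main step. Its assertions (b) and (c) will allow us to repeat the construction without disturbing the earlier stages.

**Proposition 5.5.** *Let $f\in C^1(H)$ have Lipschitz gradient, let $u^0\in L^\infty(U)$, and let $\eta,R>0$. Let $N$ be an infinite set of indices, and let $u^1,\dots,u^l$ $(l\ge0)$ be controls whose pulse sets are disjoint from $N$. Then there are a control $\bar u$, with base $u^0$ and pulse set contained in $N$, and a countable sum of barriers $G$ with the following properties, where $\bar y=L\bar u$.*

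*(a) $G=0$ on $\Sigma_R$. On each ball, all but finitely many of the barriers vanish.*

*(b) $G(\bar y)=0$, and $G(2Lu^j)=0$ for $1\le j\le l$. All but finitely many of the barriers vanish along $2\bar y$.*

*(c) For each $w^0\in L^\infty(U)$ there is a finite set of barriers such that all the others vanish along $2Lw$, for every control $w$ with base $w^0$ and pulse set disjoint from $N$.*

*(d) $\|\bar u-u^0\|_2\le\eta$, and $G$ has an $\eta$-subgradient $\bar q$ along $\bar y$ such that*

$$\|\bar u+L^*f'(\bar y)+L^*\bar q\|_2\le\eta.$$

*(e) If (10) holds and $N$ contains all the indices, then $G(y)\le C_r|y|^r$ for every $r>r_\gamma$.*

**Proof.** By Lemma 3.3 there are $I\ge1$, times $s_1,\dots,s_I\in(0,T)$, and vectors $z_1,\dots,z_I\in D(A^*)$ such that

$$\Big\|u^0+L^*f'(Lu^0)+\sum_{i=1}^I\Lambda_{s_i}z_i\Big\|_2<\eta. \tag{14}$$

Let $\omega$ be a common modulus of continuity of the maps $s\mapsto\Lambda_sz_i$. Fix $m>0$ so large that, for all $i$ and $s$,

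$$m\ge2R|z_i|,\qquad m\ge8\|\Lambda_sz_i\|_2\max\{\|u^0\|_2+1,\|u^1\|_2,\dots,\|u^l\|_2\}. \tag{15}$$

The construction depends on an integer $\nu$, which will be taken large while $I$, $s_i$, $z_i$, and $m$ stay fixed. We assume from the start that $\varepsilon_\nu\le1/24$ and $s_i+\delta_\nu\le T$ for all $i$. We also assume that (12) applies, for all $n\ge\nu$, to the base $u^0$ and to the bases of $u^1,\dots,u^l$.

Distribute the elements of $N\cap[\nu,\infty)$ cyclically among $I$ increasing sequences. Write the $i$th sequence as $n_0<n_1<\cdots$, omitting $i$ from the notation. Define

$$t_{n_0}=s_i,\qquad W_k=t_{n_k}+[0,\delta_{n_k}],\qquad Q_k=t_{n_k}+P_{n_k},\qquad t_{n_{k+1}}=\min Q_k.$$

Since $\delta_{n_{k+1}}\le\delta_{n_k+1}=|Q_k|$, these intervals are nested:

$$W_0\supset Q_0\supset W_1\supset Q_1\supset\cdots.$$

Let $\bar u$ have base $u^0$ and the pulses of all $I$ sequences, placed at these times. Then $\|\bar u-u^0\|_2\le2\varepsilon_\nu\le1$. By (12) and (P2), the functions $Y_k:=\langle\xi_{n_k},\bar y\rangle$ satisfy

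$$-3\varepsilon_{n_k}\le Y_k\le\chi_{W_k}+3\varepsilon_{n_k}\ \text{ on }[0,T],\qquad Y_k\ge1-3\varepsilon_{n_k}\ \text{ on }Q_k. \tag{16}$$

For each $i$ and each $k\ge0$, let $b_k$ be the barrier (13) with $Q=Q_k$, with the fixed value of $m$, and with the parameters

$$\begin{aligned}
&\zeta_0=\frac{z_i}{m}+\xi_{n_0},&&\theta_0=\varepsilon_{n_0},&&c_0=\max_{[0,T]}\langle\zeta_0,\bar y\rangle,\\
&\zeta_k=\xi_{n_k}-\xi_{n_{k-1}},&&\theta_k=\varepsilon_{n_{k-1}},&&c_k=12\theta_k\qquad(k\ge1).
\end{aligned}$$

We shall see in Claim 1 that $c_0\ge3/4$. Let $G$ be the sum of all these barriers.

**Claim 1.** *Properties (a), (b), and (c) hold for large $\nu$.*

First let $k\ge1$. Then $\langle\zeta_k,\bar y\rangle=Y_k-Y_{k-1}$. We apply (16) separately on $W_k\subset Q_{k-1}$ and on its complement, and obtain

$$\langle\zeta_k,\bar y\rangle\le6\theta_k\ \text{ on }[0,T],\qquad\langle\zeta_k,\bar y\rangle\ge-6\theta_k\ \text{ on }Q_k. \tag{17}$$

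Hence $b_k$ vanishes along $2\bar y$, and therefore along $\bar y$. Since $|\zeta_k|\le2\theta_k^2$, it also vanishes on the ball of radius $6/\theta_k$. If $w$ is as in (c) and $\theta_k\|Lw^0\|_\infty\le1$, then (12) gives $\langle\zeta_k,2Lw\rangle\le8\theta_k<c_k$. This proves (c). It also shows that $b_k$ vanishes along each $2Lu^j$.

Now let $k=0$. By (8) and (15), $|\langle z_i,\bar y\rangle|\le m/8$. So (16) gives $\langle\zeta_0,\bar y\rangle\ge3/4$ on $Q_0$, and $\langle\zeta_0,\bar y\rangle\le1/4$ outside $W_0$. Thus $c_0\ge3/4$, and the maximum is attained in $W_0$. Using (8) and (16) once more, we find

$$c_0-\langle\zeta_0,\bar y\rangle\le\frac{\|u^0\|_2+1}{m}\,\omega(\delta_\nu)+6\theta_0\qquad\text{on }Q_0. \tag{18}$$

The barrier $b_0$ vanishes along $\bar y$ by the definition of $c_0$. By (12) and (15),

$$\langle\zeta_0,2Lu^j\rangle\le\tfrac14+4\theta_0<c_0,$$

so it vanishes along each $2Lu^j$. Finally, $|\zeta_0|\le1/(2R)+\varepsilon_\nu^2$, so $b_0$ vanishes on $\Sigma_R$ when $\nu$ is large. There are only $I$ barriers with $k=0$, and Claim 1 follows.

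**Claim 2.** *Property (d) holds for large $\nu$.*

Put $\rho_k=\chi_{Q_k}/|Q_k|$ and

$$\bar q_i=m\sum_{k\ge0}\zeta_k\rho_k,\qquad\bar q=\sum_{i=1}^I\bar q_i.$$

The series converge in $L^1(H)$ by (P1). By Lemma 5.4, (17), and (18), $\bar q$ is an $\eta_\nu$-subgradient of $G$ along $\bar y$, where

$$\eta_\nu=\sum_{i=1}^I\Big[(\|u^0\|_2+1)\,\omega(\delta_\nu)+7m\theta_0+19m\sum_{k\ge1}\theta_k\Big].$$

This tends to $0$ as $\nu\to\infty$.

Since $|\xi_n|\to0$, summation by parts gives, in $L^1(H)$,

$$\bar q_i=z_i\rho_0+m\sum_{k\ge0}\xi_{n_k}(\rho_k-\rho_{k+1}).$$

The probability densities $\rho_k$ and $\rho_{k+1}$ are both supported in $Q_k$, which has length $\delta_{n_k+1}$. By (8) and (P4),

$$\|L^*(\xi_{n_k}(\rho_k-\rho_{k+1}))\|_2\le\varepsilon_{n_k}.$$

As $L^*$ is continuous on $L^1$, it follows that $L^*\bar q_i\in L^2(U)$ and

$$\|L^*\bar q_i-\Lambda_{s_i}z_i\|_2\le\omega(\delta_\nu)+2m\varepsilon_\nu.$$

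Moreover, $\bar u\to u^0$ and $L^*f'(\bar y)\to L^*f'(Lu^0)$ in $L^2(U)$ as $\nu\to\infty$. Property (d) now follows from the strict inequality (14).

**Claim 3.** *Property (e) holds.*

In this case $n_k=n_{k-1}+I$. Let $k\ge1$ and write $n=n_{k-1}$. For $t\ge0$, $c>0$, and $r\ge1$ we have $(t-c)^+\le c^{1-r}t^r$. Hence (10) gives

$$b_k(y)\le\frac{m\,(12\varepsilon_n)^{1-r}|\zeta_k|^r}{\delta_{n+I+1}}\,|y|^r\le\exp\Big[\Big(1-\frac r{r_\gamma}\Big)n^3+O(n^2)\Big]|y|^r.$$

For $r>r_\gamma$ the coefficients are summable. The remaining $I$ barriers are Lipschitz and vanish near the origin, so they too are bounded by $C_r|y|^r$. □

## 6. The maximum principle

We begin with the cases in which the classical argument applies.

**Proposition 6.1.** *Assume $(H0)$–$(H3)$, and let $x\in H$. An extremal control $u$, with trajectory $y$, is optimal in each of the following cases:*

*(i) $y$ is essentially bounded;*

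*(ii) $\gamma>1/2$ and $g(z)\le C(1+|z|^{r_\gamma})$ for all $z\in H$.*

**Proof.** In case (i), (4) gives $q\in L^\infty(H)$. In case (ii), we have $y\in L^{r_\gamma}(H)$, and (4) with $R=1+|y|$ gives $|q|\le C(1+|y|^{r_\gamma-1})$. Thus $q\in L^{r_\gamma'}(H)$. In both cases (5) holds for every control in $L^2(U)$.

If $v$ is such a control and $y_v$ is its trajectory, then almost everywhere

$$g(y_v)+h(v)\ge g(y)+h(u)+\langle q,L(v-u)\rangle-\langle L^*q,v-u\rangle.$$

Integration gives $J(v)\ge J(u)$. □

**Theorem 6.2.** *Assume $(H0)$ and $(H1)$.*

*(i) If $B$ is admissible, then every extremal control is optimal, for all $x\in H$ and all $g,h$ satisfying $(H2)$ and $(H3)$.*

*(ii) If $B$ is not admissible, then for every $R>0$ there is $g\in\mathcal G_R$ such that the extremal controls of finite energy of $(P_g)$ are dense in $L^2(0,T;U_0)$. The only optimal control of $(P_g)$ is $0$.*

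**Proof.** Assertion (i) follows from Proposition 6.1(i).

To prove (ii) we may assume that $B$ is injective. Indeed, restricting $B$ to $U_0$ changes neither the hypotheses nor equation (7). Fix a pulse sequence from Lemma 5.2. Let $(u_j^0)_{j\ge1}$ be a sequence of bounded controls that is dense in $L^2(U)$, and let $N_1,N_2,\dots$ be disjoint infinite sets of indices.

We construct $\bar u_j$, $G_j$, and $\bar q_j$ by induction. Suppose that the first $j-1$ stages are complete. Apply property (c) of Proposition 5.5, with $w^0=u_j^0$, to each of $G_1,\dots,G_{j-1}$. This singles out finitely many barriers. Let $f_j$ be their sum plus $\frac12|y|^2$. Now apply Proposition 5.5 with

$$f=f_j,\qquad u^0=u_j^0,\qquad N=N_j,\qquad\eta=1/j,$$

with the radius $R+j$, and with the earlier controls $\bar u_1,\dots,\bar u_{j-1}$. This gives $\bar u_j$, $G_j$, and $\bar q_j$.

Define

$$g(y)=\tfrac12|y|^2+\sum_{j\ge1}G_j(y).$$

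By (a), only finitely many barriers contribute on any given ball, and none contributes on $\Sigma_R$. Hence $g\in\mathcal G_R$.

Fix $j$ and put $\bar y_j=L\bar u_j$. The barriers of the later stages vanish along $2\bar y_j$, by (b). Those of the earlier stages that do not appear in $f_j$ vanish along $2\bar y_j$, by (c). Therefore

$$g\ge f_j+G_j\ \text{ on }H,\qquad g=f_j+G_j\ \text{ along }\bar y_j\text{ and along }2\bar y_j.$$

By (b), only finitely many barriers of $G_j$ contribute along $2\bar y_j$. Since $\bar y_j\in L^2(H)$, the function $g(2\bar y_j)$ is integrable. As $f_j$ is convex, the function $f_j'(\bar y_j)+\bar q_j$ is a $(1/j)$-subgradient of $g$ along $\bar y_j$.

By (d), Theorem 4.1 applies with $\eta=1/j$. It gives an extremal control $u_j$ of finite energy such that

$$\|u_j-u_j^0\|_2\le3/j+\sqrt{2/j}.$$

Every tail of the sequence $(u_j^0)$ is dense, so the sequence $(u_j)$ is dense. □

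**Theorem 6.3.** *Assume $(H0)$ and $(H1)$ with $\gamma>1/2$, and let $r_\gamma=2/(2\gamma-1)$.*

*(i) If $g,h$ satisfy $(H2)$ and $(H3)$, and $g(y)\le C(1+|y|^{r_\gamma})$, then every extremal control is optimal, for all $x\in H$.*

*(ii) Assume also $(H4)$. Given $R>0$ and a nonempty open set $\mathcal O\subset L^2(0,T;U_0)$, there is $g\in\mathcal G_R$ such that*

$$g(y)\le C_r(1+|y|^r)\qquad\text{for every }r>r_\gamma,$$

*and such that $(P_g)$ has a nonoptimal extremal control of finite energy in $\mathcal O$.*

**Proof.** Assertion (i) is Proposition 6.1(ii).

For (ii), we again reduce to injective $B$, and we use the pulse sequence of Lemma 5.3. Choose a bounded control $u^0\in\mathcal O\setminus\{0\}$. Apply Proposition 5.5 with $f(y)=\frac12|y|^2$, with $l=0$, and with $N$ the set of all indices.

The function $g=f+G$ belongs to $\mathcal G_R$ by (a). It has the stated growth by (e), since $r_\gamma>2$. By (b), $g(2\bar y)$ is integrable. Moreover, $\bar y+\bar q$ is an $\eta$-subgradient of $g$ along $\bar y$. By (d) and Theorem 4.1, there is an extremal control of finite energy within $3\eta+\sqrt{2\eta}$ of $u^0$. For small $\eta$ this control lies in $\mathcal O\setminus\{0\}$, and so it is not optimal. □

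**Corollary 6.4.** *Consider the heat equation in $L^2(\Omega)$ with Dirichlet control, or with point control in dimension three, as in Section 3. The maximum principle is sufficient for all data satisfying $(H2)$, $(H3)$, and $g(y)\le C(1+|y|^r)$ if and only if $r\le4$. If no growth condition is imposed, then for a suitable $g\in\mathcal G_R$ the extremal controls of finite energy of $(P_g)$ are dense in $L^2(0,T;U)$.*

**Proof.** Both systems satisfy $(H0)$, $(H1)$, and $(H4)$ with $\gamma=3/4$, and $B$ is injective. The first assertion is Theorem 6.3. By Theorem 6.2(i), it implies that $B$ is not admissible. The second assertion then follows from Theorem 6.2(ii). □

**Remark 6.5.** At $\gamma=1/2$ both alternatives of Theorem 6.2 occur. If $A$ is self-adjoint and negative definite, and $(-A)^{-1/2}B$ is bounded, then $B$ is admissible by the spectral theorem. On the other hand, Le Merdy [12] constructed an exponentially stable analytic semigroup on a Hilbert space for which $(-A)^{1/2}$ is not an admissible observation operator. Passing to adjoints gives a system with $B=(-A)^{1/2}$ to which Theorem 6.2(ii) applies. Hence the sufficiency part of [5, Theorem 6.9] is false at $\gamma=1/2$.

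**Remark 6.6.** In Theorem 6.3(ii) the cost must depend on $\mathcal O$. Indeed, suppose that $g\in\mathcal G_R$ grows with order at most $r_\gamma+1$. By (4), the map $u\mapsto u+L^*g'(Lu)$ is then continuous from $L^2(U)$ to $L^1(U)$, so the extremal controls form a closed set. By Proposition 6.1(i), this set contains no bounded control other than $0$. It is therefore nowhere dense in $L^2(U_0)$.

**Remark 6.7.** Our costs are nonlocal and are not even functions. Neither feature can be dropped.

A convex integral $\int_\Omega g_0(y(X))\,dX$ that is finite on all of $L^2(\Omega)$ has at most quadratic growth. It is therefore covered by Theorem 6.3(i).

Suppose instead that $g\in\mathcal G_R$ is even, and let $u$ be an extremal of finite energy of $(P_g)$, with $q=g'(Lu)$. Let $J(v)<\infty$, and let a subscript $\tau$ denote the average over $(s-\tau,s)$. Then $v_\tau$ is bounded and $Lv_\tau=(Lv)_\tau$. The inequalities of Fenchel and Jensen give

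$$|\langle q,Lv_\tau\rangle|\le g^*(q)+(g(Lv))_\tau,$$

and the right side converges in $L^1$ as $\tau\to0$. Since $L^*q=-u\in L^2(U)$, identity (5) passes to the limit. Thus (5) holds for every control of finite cost, including $u$, and the proof of Proposition 6.1 shows that $u$ is optimal.
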